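# Optimal Uniform Rates for the Covariate Order Method in Censored Exponential Regression, with an Application to Cox Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The covariate order estimator of a hazard rate is studied on a compact covariate space, for independent observations with conditionally independent censoring. The covariate and censoring distributions are otherwise arbitrary. With windows chosen from the data, the estimator is uniformly consistent for all positive continuous hazard rates whenever any estimator is. For every sample size we determine, up to a constant factor, which quantiles of the uniform error can be attained simultaneously over classes given by a modulus of continuity or, on a cube, by a modulus of smoothness of fixed order. Covariate order estimators attain them all. The same description holds in a Cox model with unknown continuous cumulative baseline hazard, provided that the relative risk is bounded above and below and the expected overall proportion of failures is bounded away from zero.

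**Keywords and phrases:** Hazard regression, uniform consistency, adaptive estimation, complete class, irregular design, Cox-Snell residuals

## 1 Introduction

In exponential regression, a unit with covariate $x$ has a hazard rate $\lambda(x)$ which does not change with time, and $\lambda$ is to be recovered from right censored data. The covariate order method of Kvaløy and Lindqvist (2004) sorts the units by their covariates, lays the observation times end to end, and smooths the resulting point process with a kernel.

Their main result, Theorem 1.2.2, states uniform consistency for a single covariate with a density. It assumes that $\lambda$ is bounded above and below, that $\lambda$ and the censoring density have bounded derivatives in $x$, that the censoring time has two moments, and that the bandwidth satisfies $h\to0$ and $nh\to\infty$. No rate is given. The proof bounds error probabilities point by point, and the conditions do not ensure that the maximal error is small (see Section 2.2). The theorem also leaves out the use of the method in Cox regression, where a time transformation must be estimated (Kvaløy and Lindqvist, 2003).

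More is known about other hazard estimators under regularity conditions on the design and the censoring. Kernel and local likelihood methods are treated by Nielsen and Linton (1995) and Fan, Gijbels and King (1997), and a global partial likelihood method by Chen et al. (2010). Comte, Gaïffas and Guilloux (2011) obtain adaptive rates in integrated squared error.

The closest work we know on uniform error under irregular designs concerns Gaussian regression on an interval. It extends the rate $(\log n/n)^{\beta/(2\beta+1)}$ of Stone (1982) for smoothness $\beta$. Gaïffas (2009) gives adaptive, spatially varying rates for continuous design densities with finitely many zeros of power type. Schmidt-Hieber and Zamolodtchikov (2024) treat Lipschitz functions under locally doubling designs. Both results are asymptotic, and both charge a factor $\log n$ at every point. They give local information which we do not pursue, but do not in general determine the order of the maximal error.

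The present paper removes the conditions on the design and censoring distributions, and describes all the adaptive rates that are possible. The error is the maximal error in $\log\lambda$ over a compact space, truncated at one, and the risk is a quantile of this error. Theorem 2.1 shows that, at each sample size, *every* estimator is matched up to a constant by one covariate order estimator, on all the smoothness classes at once. Theorem 2.2 gives a necessary and sufficient condition for uniform consistency. In the example of Section 2.4, where failures are scarce near one point, the optimal adaptive rate has $\log\log n$ in place of $\log n$.

Section 3 removes the assumption of exponential lifetimes. An unknown baseline hazard is shown to cost only a constant factor, if the relative risk is bounded above and below and a fixed proportion of the whole sample is expected to fail. The proofs are collected in Section 4.

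## 2 The covariate order method under arbitrary design and censoring

Let $\mathcal X$ be an infinite compact metric space, scaled to have diameter one. Let $(X_i,C_i)$, $i=1,\dots,n$, be independent pairs in $\mathcal X\times[0,\infty]$. Their distributions do not depend on $\lambda$, but may vary with $i$ and $n$, so that fixed designs are included. Given these pairs, the lifetimes $Z_i$ are independent and exponential with hazard rates $\lambda(X_i)$, where $\lambda$ is positive and continuous. We observe $X_i$, $T_i=\min(Z_i,C_i)$ and $\delta_i=I(Z_i\le C_i)$.

Write $g=\log\lambda$, $\|f\|=\sup|f|$ and $\operatorname{osc}f=\sup f-\inf f$. The loss of a positive estimate $\tilde\lambda$ is
$$L(\tilde\lambda,\lambda)=\min\{1,\|\log\tilde\lambda-\log\lambda\|\}.$$

The kernel $K$ is a probability density which vanishes outside $[-1,1]$ and has finite total variation $V$ on $\mathbb R$. We also fix an integer $r\ge0$, the degree of the method. *If $r\ge1$, we assume throughout that $\mathcal X=[0,1]^m$ with the maximum norm, and that $\inf_{[-1,1]}K>0$.*

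A *modulus* is a nondecreasing function $\omega$ on $(0,1]$ such that $\omega(h)/h^{r+1}$ is nonincreasing and $\omega(1)\ge1$. For a fixed $a>0$, let $\mathcal H(\omega)$ be the class of continuous $\lambda\ge a$ such that, for all $0<h\le1$,

- if $r=0$: $|g(x)-g(x')|\le\omega(h)$ whenever $\operatorname{dist}(x,x')\le h$;
- if $r\ge1$: every difference of $g$ of order $r+1$, with a step vector of length at most $h$, is at most $\omega(h)$ in absolute value.

The moduli $h^\beta$, $0<\beta\le r+1$, give the Hölder-Zygmund classes. For $0<\alpha\le1/4$, the risk of an estimator is
$$R(\tilde\lambda,\omega)=\min\Big\{z\ge0:\ \sup_{\lambda\in\mathcal H(\omega)}P_\lambda\big(L(\tilde\lambda,\lambda)>z\big)\le\alpha\Big\}.$$

### 2.1 Description of the method and main results

We use nested finite partitions $\mathcal P_0=\{\mathcal X\},\mathcal P_1,\dots$, whose members are called *cells*, and a linear order in which every cell is an interval. For $\mathcal X=[0,1]$ the order is the usual one, and $\mathcal P_k$ consists of $4^k$ intervals of equal length. Other spaces are treated in Section 2.3.

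Sort the observations by their covariates, breaking ties by index, and place consecutive intervals of lengths $T_i/n$ on an axis $s$. Let $S_1,S_2,\dots$ be the right endpoints of the uncensored intervals. The observations in a cell $Q$ fill an interval $I_Q=(s_Q-h_Q,s_Q+h_Q]$, and we put
$$\hat\lambda_Q=\frac1{nh_Q}\sum_{S_i\in I_Q}K\Big(\frac{s_Q-S_i}{h_Q}\Big).\tag{1}$$
This is the estimator of Kvaløy and Lindqvist, with the centre and width of the window taken from the cell.

The information in the data is described by the measure
$$\mu(U)=\sum_{i=1}^nE\big[I(X_i\in U)(1-e^{-aC_i})\big],\tag{2}$$
the expected number of observed failures in $U$ when $\lambda\equiv a$. Define the *noise level* of $\mathcal P_k$ at error probability $q$ by
$$\sigma_k(q;\mu)=\inf\Big\{\varepsilon>0:\sum_{Q\in\mathcal P_k}e^{-\varepsilon^2\mu(Q)}\le q\Big\},\qquad\inf\emptyset=\infty.\tag{3}$$
An *allocation* is a sequence $p=(p_0,p_1,\dots)$ of nonnegative numbers with sum at most $\alpha$. Its rate function is
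$$\rho_p(\omega)=\min\Big\{1,\ \inf_{k\ge0}\max\big(\omega(4^{-k}),\sigma_k(p_k;\mu)\big)\Big\}.$$

Section 2.2 associates with each allocation an estimator $\hat\lambda_p$, which requires no knowledge of $\mu$, $a$ or $\omega$. For $r=0$ it equals (1) on the cells of a partition chosen from the data. For $r\ge1$ it is a piecewise polynomial fit, on the log scale, to the values (1).

**Theorem 2.1** *In the situation above there is a constant $\Gamma$, depending only on $K$ if $r=0$ and only on $K,r,m$ if $r\ge1$, such that the following holds for all $n$, $a>0$, $\alpha\in(0,1/4]$ and all distributions of the pairs $(X_i,C_i)$.*

*(i) For every allocation $p$,*
$$R(\hat\lambda_p,\omega)\le\Gamma\rho_p(\omega)\quad\text{for all moduli }\omega.$$

*(ii) For every estimator $\tilde\lambda$, even one that uses $a$ and the distributions of the pairs, there is an allocation $p$ such that*
$$\rho_p(\omega)\le\Gamma R(\tilde\lambda,\omega)\quad\text{for all moduli }\omega.$$

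The allocation in (ii) may depend on the estimator and on the distributions, but not on $\omega$. Thus, up to constants, a family of rates can be attained by one estimator if and only if it lies above some $\rho_p$. In particular, the minimax risk of a single class is within a factor $\Gamma$ of $\rho^*(\omega)=\inf_p\rho_p(\omega)$, which is obtained by writing $\alpha$ for $p_k$ in the definition of $\rho_p$.

Call $p_k=\alpha/\{(k+1)(k+2)\}$ the *default allocation*, and denote its estimator by $\hat\lambda$.

**Corollary 2.1** *If $\mathcal X=[0,1]^m$, then for all distributions of the pairs and all moduli,*
$$R(\hat\lambda,\omega)\le\Gamma^2\Big(1+\frac{2\log(2+\log n)}{\log(1/\alpha)}\Big)^{1/2}\inf_{\tilde\lambda}R(\tilde\lambda,\omega).$$

**Theorem 2.2** *Let $n\to\infty$ with $\mathcal X,K,r,a,\alpha$ fixed, and write $\mu_n$ for (2). The following are equivalent.*

*(a) Some sequence of estimators satisfies $L(\tilde\lambda,\lambda)\xrightarrow{p}0$ for every positive continuous $\lambda$.*

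*(b) $\mu_n(U)\to\infty$ for every nonempty open $U\subseteq\mathcal X$.*

*(c) $\sup_x|\hat\lambda(x)-\lambda(x)|\xrightarrow{p}0$ for every positive continuous $\lambda$.*

*For a sample from one fixed distribution, (b) says that $P(X\in U,\delta=1)>0$ for every nonempty open $U$. Under this condition, the choice $\alpha=n^{-2}$ gives almost sure convergence in (c).*

### 2.2 Choice of smoothing

We first show that $h\to0$ and $nh\to\infty$ do not control the maximal error of the original estimator. Take $\lambda\equiv1$, $X$ uniform on $[0,1]$, $C$ standard exponential and independent of $X$, and $nh=(\log n)/8$. Two successive observation times in the covariate order both exceed $nh$ with probability $n^{-1/2}$. With probability tending to one, this happens for one of the disjoint pairs with covariates in $[1/4,3/4]$, since their number is of order $n$. At the first covariate of such a pair, the original window is centred at the common endpoint of the two intervals. The estimate there is at most $K(0)/(nh)\to0$.

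We now define $\hat\lambda_p$. If $r=0$, put $k_0=0$, $\xi=0$ and $\kappa=e^{-2}$. If $r\ge1$, let $k_0$ be the smallest integer for which $\xi=2mr^24^{-k_0}\le1/2$, and put $\kappa=2\inf_{[-1,1]}K$. In both cases let $G=56V/\kappa$, so that $G\ge56$. For $k\ge k_0$, let $\mathcal F_k$ consist of the functions which are polynomials of degree at most $r$ (constants if $r=0$) on each cell of $\mathcal P_{k-k_0}$.

Let $D(Q)$ be the observed number of failures in $Q$. Using $D$ in place of $\mu$ in (3), set
$$\hat\sigma_k=\sigma_k(p_k;D),\qquad\tau_k=3G\hat\sigma_k,\qquad\mathcal K=\{k\ge k_0:\tau_k\le1\}.$$
The set $\mathcal K$ is finite, since $\hat\sigma_k^2\ge\log(1/p_k)/n$. If it is empty, put $\hat\lambda_p\equiv1$. For $k\in\mathcal K$ every cell of $\mathcal P_k$ contains a failure, so (1) is defined.

Let $x(s)$ be the covariate of the observation whose interval contains $s$. The lack of fit of a candidate $f$ for $\log\lambda$ is measured by
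$$\Delta_k(f)=\max_{Q\in\mathcal P_k}\Big|\log\frac{\hat\lambda_Q}{\langle e^f\rangle_Q}\Big|,\qquad\langle e^f\rangle_Q=\frac1{h_Q}\int_{I_Q}K\Big(\frac{s_Q-s}{h_Q}\Big)e^{f(x(s))}\,ds.\tag{4}$$
For $k\in\mathcal K$ choose $\hat g_k\in\mathcal F_k$ with
$$\Delta_k(\hat g_k)\le\inf_{f\in\mathcal F_k}\Delta_k(f)+\tau_k.\tag{5}$$
For $r=0$ we take $\hat g_k=\log\hat\lambda_Q$ on each $Q$. In other cases the first suitable member of a countable dense subset gives a measurable choice. If some $\hat\lambda_Q$ vanishes, put $\Delta_k\equiv\infty$ and $\hat g_k=0$.

Finally, let $\hat k$ be the smallest minimizer over $\mathcal K$ of
$$\operatorname{crit}(k)=\max\Big\{\tau_k,\ \max_{l\in\mathcal K,\,l\ge k}\big(\Delta_l(\hat g_k)-\tau_l\big)\Big\},\tag{6}$$
and put $\hat\lambda_p=\exp(\hat g_{\hat k})$.

Rule (6) belongs to the family introduced by Lepski (1990). See Birgé (2001) for versions with weights and Goldenshluger and Lepski (2011) for selection by minimization. Checking residuals on many scales follows Davies and Kovac (2001). The feature that matters here is the threshold (3), in which a cell with many failures contributes almost nothing to the correction for multiplicity.

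### 2.3 Several covariates

On $[0,1]^m$, let $\mathcal P_k$ be the partition into cubes of side $4^{-k}$. Number the subcubes of each cube, and order the points lexicographically by the sequence of cubes containing them. No additive structure is needed, because the method only requires that each cell be an interval in the order.

For other spaces we use the following version of the cubes of Christ (1990); see also Hytönen and Kairema (2012).

**Lemma 2.1** *A compact metric space of diameter one has nested finite Borel partitions $\mathcal P_0=\{\mathcal X\},\mathcal P_1,\dots$ and a linear order such that each $Q\in\mathcal P_k$ is an interval, has diameter at most $3\cdot4^{-k}$, and contains an open ball of radius $4^{-k}/6$.*

The cubes above also have these properties. For $r=0$ nothing else is used, and so $\Gamma$ does not depend on the dimension.

### 2.4 Example: Regions with few failures

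Consider a sample from a fixed distribution with $\mathcal X=[0,1]^m$, and suppose that $\mu$ has density $n\pi(x)$. Assume that $\pi(x)\asymp\operatorname{dist}(x,F)^\gamma$, where $\gamma>0$ and $F$ is a face of the cube of dimension $m_0<m$. The regular case $\pi\asymp1$ is included by putting $\gamma=0$ and $m_0=m$. Let $d=m+\gamma$.

**Proposition 2.1** *In this situation fix $\alpha$, and let $\omega(h)=h^\beta$ with $0<\beta\le r+1$.*

*(i) If $m_0\ge1$, the minimax risk and the risk of $\hat\lambda$ are both of order $(\log n/n)^{\beta/(2\beta+d)}$.*

*(ii) If $m_0=0$, the minimax risk is of order $n^{-\beta/(2\beta+d)}$, and the risk of $\hat\lambda$ is $O(\psi_n(\beta))$, where*
$$\psi_n(\beta)=(\log\log n/n)^{\beta/(2\beta+d)}.$$
*There is a $c>0$ such that, for any sequence of estimators, the set of $\beta\in(0,r+1]$ at which the risk is below $c\psi_n(\beta)$ has Lebesgue measure tending to zero.*

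Case (ii) occurs when patients enter a study uniformly over time and the covariate is the time from entry to closure. Then $C=X$ and $\gamma=1$, and the adaptive rate at $\beta=1$ is $(\log\log n/n)^{1/4}$. For a design density with such a zero, the Gaussian regression results cited in Section 1 bound the maximal error by $(\log n/n)^{1/4}$.

It matters here that the risk is a quantile. For moments of the error at a zero of the design, Gaïffas (2005) shows that adaptation costs a full logarithm. That adaptation can be cheaper in probability was shown for linear functionals by Cai and Low (2006), and an iterated logarithm is familiar from adaptive testing (Spokoiny, 1996).

## 3 Application in Cox regression

Suppose now that, given the pairs $(X_i,C_i)$, the lifetime $Z_i$ has cumulative hazard $A_0(t)\lambda(X_i)$, as in Cox (1972). The function $A_0$ is unknown. It is finite, continuous and nondecreasing on $[0,\infty)$, with $A_0(0)=0$ and $A_0(\infty)=\infty$. In (2), replace $C_i$ by $A_0(C_i)$.

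Only ratios of values of $\lambda$ are identified, so we use the loss
$$L^\circ(\tilde\lambda,\lambda)=\min\{1,\operatorname{osc}(\log\tilde\lambda-\log\lambda)\}.$$
Fix $M\ge2a$, and define $R^\circ(\tilde\lambda,\omega)$ like $R$, with the loss $L^\circ$ and the class $\mathcal H(\omega)\cap\{\lambda\le M\}$. We assume that
$$\mu(\mathcal X)\ge\eta n\tag{7}$$
for some $\eta\in(0,1]$. This concerns only the pooled sample, and permits arbitrarily heavy censoring in parts of $\mathcal X$.

For a candidate $f$, the estimator of Breslow (1974) is
$$\hat A_f(t)=\sum_{t_j\le t}\Big(\sum_{i:T_i\ge t_j}e^{f(X_i)}\Big)^{-1},$$
where the $t_j$ are the observed failure times. Apply (4), with the uniform kernel, to the transformed times $\hat A_f(T_i)$. This gives
$$\Delta_k(f)=\max_{Q\in\mathcal P_k}\Big|\log\frac{D(Q)}{W_f(Q)}\Big|,\qquad W_f(Q)=\sum_{X_i\in Q}e^{f(X_i)}\hat A_f(T_i).\tag{8}$$
The terms of $W_f(Q)$ are Cox-Snell residuals. Thus $\Delta_k(f)$ is the largest deviation from zero in a residual plot of the kind proposed by Kvaløy and Lindqvist (2004).

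Define $\hat\lambda_p^\circ$ by (5) and (6), using (8). If $r=0$ nothing else is changed, and $a,M,\eta$ need not be known. If $r\ge1$, restrict $\mathcal F_k$ to functions with $\operatorname{osc}f\le2+\log(M/a)$, and take the smallest $k_0$ for which $\xi=2mr^24^{-k_0}$ satisfies
$$\xi\,\{2+2\log(M/a)\}\le\zeta^2/320,\qquad\text{where }\zeta=\eta a/(8M).\tag{9}$$
The estimator depends on the observation times only through their ranks.

**Theorem 3.1** *Consider the Cox model above.*

*(i) Under (7), both parts of Theorem 2.1 hold for $\hat\lambda_p^\circ$ and $R^\circ$. The constant depends only on $\eta$ and $M/a$, and also on $r,m$ if $r\ge1$. The competing estimator $\tilde\lambda$ may use $A_0$.*

*(ii) Let the observations be a sample from one fixed distribution, and use $r=0$ and the default allocation. If $P(X\in U,\delta=1)>0$ for every nonempty open $U$, then $L^\circ(\hat\lambda_p^\circ,\lambda)\xrightarrow{p}0$ for every positive continuous $\lambda$. Otherwise no estimator has this property, even if $A_0$ is known.*

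Corollary 2.1 and Proposition 2.1 are derived from Theorem 2.1 by calculations with $\rho_p$ alone. Under (7) they therefore hold in the Cox model as well.

## 4 Proofs

### 4.1 Proof of Lemma 2.1

Choose finite sets $N_0\subseteq N_1\subseteq\cdots$, where $N_k$ is maximal among sets with all distances greater than $4^{-k}$. Then $N_0$ is a single point. Order each $N_k$, and give each point of $N_{k+1}$ a nearest point of $N_k$ as its parent. A *branch* is a sequence $z_k\in N_k$ in which each term is the parent of the next. It converges to a point $x$ with $\operatorname{dist}(x,z_k)\le\frac43 4^{-k}$.

The set of branches is compact in the product topology, and the limit is a continuous function of the branch. Every point of $\bigcup N_k$ is a limit, and hence so is every point of $\mathcal X$. Assign to $x$ the lexicographically first branch converging to it, and order $\mathcal X$ by these branches.

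The cell of $z\in N_k$ consists of the points whose assigned branch has $z_k=z$. The cells are nested intervals with the stated diameters. They are Borel sets, since each is obtained from the compact set of limits of branches through $z$ by removing finitely many sets of the same kind.

If $\operatorname{dist}(x,z)<4^{-k}/6$, any branch converging to $x$ has $\operatorname{dist}(z_{k+1},z)<(\frac13+\frac16)4^{-k}$. Then $z$ is the unique nearest point to $z_{k+1}$ in $N_k$, so $z_k=z$. This gives the ball. ∎

### 4.2 Two lemmas for a single partition

Fix $\lambda$, and write
$$\nu(Q)=E_\lambda D(Q),\qquad\sigma_l=\sigma_l(p_l;\nu),\qquad b_l=\min_{f\in\mathcal F_l}\|f-g\|.$$
The numbers $b_l$ are nonincreasing. We use Chernoff's bound in the form $P(Y<y/2)\le e^{-y/8}$, for a sum $Y$ of independent indicators with $EY\ge y$.

**Lemma 4.1** *Let $p_l>0$. Suppose that each $Q\in\mathcal P_l$ has nondecreasing right-continuous processes $D_t,\Lambda_t$, starting at zero and with final values $D(Q)$ and $\Lambda(Q)<\infty$. Suppose also that, for every real $\theta$,*
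$$\exp\{\theta D_t-(e^\theta-1)\Lambda_t\}\tag{10}$$
*is bounded above by a nonnegative supermartingale starting at one. Then, with probability at least $1-p_l/4$, we have $\hat\sigma_l\ge\min(\sigma_l,1)/3$ and, if $\sigma_l\le1/12$,*
$$\hat\sigma_l\le2\sigma_l,\qquad0<D(Q)\le5\nu(Q),\qquad\sup_t|D_t-\Lambda_t|\le14\sigma_l\Lambda(Q)\quad\text{for all }Q\in\mathcal P_l.\tag{11}$$

*Proof.* Put $\varepsilon=\min(\sigma_l,1)>0$. By (3) there are numbers $y_Q\ge\varepsilon^2\nu(Q)$ with $\sum_Qe^{-y_Q}=p_l$, where $y_Q=\sigma_l^2\nu(Q)$ if $\sigma_l\le1$. Since $e^{-y_Q}\le1/4$,
$$\sum_Qe^{-3y_Q}\le p_l/16.\tag{12}$$
For each cell we discard at most four events, each of probability at most $e^{-3y_Q}$.

As $D(Q)$ is a sum of independent indicators, $Ee^{D(Q)}\le e^{2\nu(Q)}$. By Markov's inequality we may discard $\{D(Q)>5y_Q/\varepsilon^2\}$. Then $\sum_Q\exp\{-\varepsilon^2D(Q)/9\}>p_l$, so $\hat\sigma_l\ge\varepsilon/3$.

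Now let $\sigma_l\le1/12$, so that the bound just obtained reads $D(Q)\le5\nu(Q)$. By Chernoff's bound we may discard $\{D(Q)<\nu(Q)/2\}$. Then $D(Q)>0$ and $\hat\sigma_l\le\sqrt2\,\sigma_l$.

By the maximal inequality for supermartingales, we may also discard the two events that (10) ever exceeds $e^{3y_Q}$, for $\theta=\pm\sigma_l$. Since $e^\theta-1-\theta\le\theta^2$, this leaves
$$\sup_t|D_t-\Lambda_t|\le3\sigma_l\nu(Q)+\sigma_l\Lambda(Q).$$
In particular $\nu(Q)/2\le\frac{13}{12}\Lambda(Q)+\nu(Q)/4$. Hence $3\nu(Q)\le13\Lambda(Q)$, and (11) follows. ∎

**Lemma 4.2** *In the exponential model, let $l\ge k_0$, $p_l>0$ and $b_l\le1$, and put $J=2G$. With probability at least $1-p_l$ the following hold.*

*(a) $\hat\sigma_l\ge\min(\sigma_l,1)/3$.*

*(b) If $\sigma_l\le1/G$, then $\hat\sigma_l\le2\sigma_l$ and $\Delta_l(g)\le G\sigma_l$.*

*(c) If $l\in\mathcal K$, then $L(e^f,\lambda)\le J\{\Delta_l(f)+\sigma_l+b_l\}$ for all $f\in\mathcal F_l$.*

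*Proof.* Given all the pairs $(X_i,C_i)$, the observations of $Q$ laid end to end form a counting process $D_t$ with intensity $n\lambda(x(s))$, where $t$ is the distance of $s$ from the left end of $I_Q$. The process stops at the right end. Its compensator $\Lambda_t$ has final value $\Lambda(Q)=\sum_{X_i\in Q}\lambda(X_i)T_i$. Then (10) is a nonnegative local martingale (Andersen et al., 1993, Chapter II), and hence a supermartingale. We work on the event of Lemma 4.1, which gives (a) and the first claim in (b).

Write $K$ as a difference of two nondecreasing functions with values in $[0,V/2]$. Evaluated at $(s_Q-s)/h_Q$, these have upper level sets which are initial segments of $I_Q$. Integrating over the levels gives, for $\sigma_l\le1/G$,
$$|\hat\lambda_Q-\langle\lambda\rangle_Q|\le\frac V{nh_Q}\sup_t|D_t-\Lambda_t|\le28V\sigma_l\frac{\Lambda(Q)}{2nh_Q}.$$
Moreover $\langle\lambda\rangle_Q\ge\kappa\Lambda(Q)/(2nh_Q)$. For $r\ge1$ this follows from the lower bound on $K$, and for $r=0$ from $\operatorname{osc}_Qg\le2b_l\le2$. The relative error of $\hat\lambda_Q$ as an estimate of $\langle\lambda\rangle_Q$ is thus at most $G\sigma_l/2\le1/2$. This proves (b).

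In (c) we may assume $\sigma_l\le1/J$, because $L\le1$. Markov's inequality for polynomials bounds each partial derivative of a polynomial of degree $r$, on a cube of side $h$, by $2r^2/h$ times its supremum norm there. Hence
$$\operatorname{osc}_Qu\le\xi\|u\|\qquad(u\in\mathcal F_l,\ Q\in\mathcal P_l),\tag{13}$$
which is trivially true also for $r=0$. Put $v=f-g$, and let $f^*$ attain $b_l$. Applying (13) to $f-f^*$ gives $\operatorname{osc}_Qv\le\xi\|v\|+3b_l$. The number $\log(\langle e^f\rangle_Q/\langle\lambda\rangle_Q)$ lies between $\inf_Qv$ and $\sup_Qv$. Therefore
$$\|v\|\le\Delta_l(f)+\Delta_l(g)+\tfrac12\|v\|+3b_l,$$
and (c) follows from (b). ∎

### 4.3 Proof of Theorem 2.1(i)

We first show that, for every positive continuous $\lambda$ and every $k\ge k_0$,
$$P_\lambda\big(L(\hat\lambda_p,\lambda)>17GJ^2(\sigma_k+b_k)\big)\le\sum_{l\ge k}p_l.\tag{14}$$
Put $u=\sigma_k+b_k$. We may assume $17GJ^2u<1$, and we work on the intersection of the events of Lemma 4.2 over all $l\ge k$ with $p_l>0$. Note that
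$$\Delta_l(f)\le\Delta_l(g)+\|f-g\|.\tag{15}$$

By (b), $\tau_k\le6G\sigma_k\le1$, so $k\in\mathcal K$. If $l\in\mathcal K$ and $l\ge k$, then (a) gives $\sigma_l\le\tau_l/G\le1/G$, and (b) gives $\Delta_l(g)\le\tau_l$.

By (5) and (15),
$$\Delta_k(\hat g_k)\le G\sigma_k+2b_k+\tau_k\le7Gu.$$
By (c), the loss of $\exp(\hat g_k)$ is then at most $8GJu$. This is less than one, so the truncation in the loss is inactive. Using (15) again, we obtain
$$\operatorname{crit}(\hat k)\le\operatorname{crit}(k)\le8GJu.$$

Let $l=\max(k,\hat k)$. By (6), $\tau_l\le8GJu$ and $\Delta_l(\hat g_{\hat k})\le16GJu$. Since $\hat g_{\hat k}\in\mathcal F_l$, part (c) gives
$$L(\hat\lambda_p,\lambda)\le J(16GJ+8J+1)u\le17GJ^2u.$$
This proves (14).

Now let $\lambda\in\mathcal H(\omega)$. Then $\nu\ge\mu$, so $\sigma_k\le\sigma_k(p_k;\mu)$. If $r=0$, we have $b_k\le3\omega(4^{-k})$.

For $r\ge1$ we use the multivariate Whitney inequality (Brudnyi, 1970). It states that the uniform distance from a continuous function on a cube to the polynomials of degree at most $r$ is at most $c_{r,m}$ times the largest absolute difference of order $r+1$ within the cube. It gives
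$$b_k\le c_{r,m}\,\omega(4^{k_0-k})\le c_{r,m}4^{k_0(r+1)}\omega(4^{-k}).$$

Thus (14) bounds $R(\hat\lambda_p,\omega)$ by a constant times $\max\{\omega(4^{-k}),\sigma_k(p_k;\mu)\}$ for each $k\ge k_0$. For $k<k_0$ such a bound follows from $R\le1$ and $\omega(4^{-k})\ge4^{-k_0(r+1)}$. Taking the infimum over $k$ completes the proof. ∎

### 4.4 Proof of Theorem 2.1(ii)

We prove the bound for $R^\circ(\omega)=R^\circ(\tilde\lambda,\omega)$, with any $M\ge2a$. This suffices, since $R^\circ\le2R$. The change of measure below is the one behind the constrained risk inequality of Brown and Low (1996). We apply it to alternatives of all heights at once, on disjoint events.

*The alternatives.* For $Q\in\mathcal P_k$, take a continuous function $\varphi_Q$ with values in $[0,1]$, equal to one at the centre $z$ of the ball in Lemma 2.1 and zero outside that ball. For $r=0$ use $(1-6\cdot4^k\operatorname{dist}(x,z))_+$, and for $r\ge1$ a rescaled copy of a fixed smooth function. Then $\operatorname{osc}\varphi_Q=1$. The differences of $\varphi_Q$ of order $r+1$ with step at most $h$ are bounded by $B\min\{1,(4^kh)^{r+1}\}$. Here $B=6$ if $r=0$, and otherwise $B\ge6$ depends only on $r,m$.

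For $j\ge0$ put $\varepsilon_j=2^{-j}/B$ and $\lambda_{j,Q}=a\exp(\varepsilon_j\varphi_Q)$, so that $a\le\lambda_{j,Q}\le2a$. Every modulus satisfies $\omega(h)\ge\omega(4^{-k})\min\{1,(4^kh)^{r+1}\}$. Hence
$$\lambda_{j,Q}\in\mathcal H(\omega)\quad\text{if }\omega(4^{-k})\ge2^{-j}.\tag{16}$$

*The change of measure.* Let $P_0$ and $P_{j,Q}$ correspond to $\lambda\equiv a$ and to $\lambda_{j,Q}$. Given $(X_i,C_i)$, the likelihood ratio of observation $i$ is $(1+u)^{\delta_i}e^{-auT_i}$, where $u=\exp\{\varepsilon_j\varphi_Q(X_i)\}-1$. Its conditional second moment under $P_0$ is
$$1+\frac{u^2}{1+2u}\big(1-e^{-a(1+2u)C_i}\big)\le1+2\varepsilon_j^2I(X_i\in Q)(1-e^{-aC_i}).$$
By independence and the Cauchy-Schwarz inequality, every event $\mathcal E$ determined by the data satisfies
$$P_0(\mathcal E)\ge P_{j,Q}(\mathcal E)^2\exp\{-2\varepsilon_j^2\mu(Q)\}.\tag{17}$$

*The disjoint events.* Call $(j,k)$ *resolved* if some modulus has $R^\circ(\omega)<\varepsilon_j/4$ and $\omega(4^{-k})\ge2^{-j}$. For such a pair and $Q\in\mathcal P_k$, (16) shows that
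$$\mathcal E_{j,Q}=\{\operatorname{osc}(\log\tilde\lambda-\varepsilon_j\varphi_Q)<\varepsilon_j/4\}$$
has $P_{j,Q}$-probability at least $1-\alpha$.

Take finitely many resolved pairs with distinct values of $j$. All the corresponding events are disjoint. Indeed, for the same $j$ and different cells, $\operatorname{osc}(\varepsilon_j\varphi_Q-\varepsilon_j\varphi_{Q'})=2\varepsilon_j$. For $j<j'$,
$$\operatorname{osc}(\varepsilon_j\varphi_Q-\varepsilon_{j'}\varphi_{Q'})\ge\varepsilon_j-\varepsilon_{j'}\ge\varepsilon_j/2.$$

If $j^*$ is the largest $j$ used, each of the events implies $L^\circ(\tilde\lambda,a)>3\varepsilon_{j^*}/4$. This has $P_0$-probability at most $\alpha$, since the constant $a$ belongs to every class and some class has risk below $\varepsilon_{j^*}/4$. Summing (17) over the events gives
$$\sum_{(j,k)}\ \sum_{Q\in\mathcal P_k}\exp\{-2\varepsilon_j^2\mu(Q)\}\le\frac\alpha{(1-\alpha)^2}\le\frac{16\alpha}9.\tag{18}$$
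By monotone convergence this extends to infinitely many pairs with distinct $j$.

*The allocation.* Since $\mu(Q)\le n$ and the number of cells tends to infinity with $k$, (18) shows that each $j$ occurs in only finitely many resolved pairs. For each $j$ that occurs, let $k_j$ be the largest corresponding $k$. Define
$$p_k=\sum_{j:k_j=k}\ \sum_{Q\in\mathcal P_k}\exp\{-4\varepsilon_j^2\mu(Q)\}.$$
By (18), $\sum p_k\le(16\alpha/9)^2\le\alpha$. By construction, $\sigma_{k_j}(p_{k_j};\mu)\le2\varepsilon_j$.

Let $\omega$ be any modulus, and suppose $\varepsilon_j>4R^\circ(\omega)$. As $\omega(1)\ge1$, the pair $(j,0)$ is resolved, so $k_j$ is defined. The pair $(j,k_j+1)$ is not resolved, so $\omega(4^{-k_j-1})<B\varepsilon_j$. Consequently
$$\rho_p(\omega)\le\max\{\omega(4^{-k_j}),2\varepsilon_j\}\le4^{r+1}B\varepsilon_j.$$
The infimum over such $j$ gives $\rho_p(\omega)\le8\cdot4^{r+1}BR^\circ(\omega)$. If there is no such $j$, then $R^\circ(\omega)\ge1/(4B)$, and the same bound follows from $\rho_p\le1$. ∎

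### 4.5 Proofs of Corollary 2.1 and Theorem 2.2

Let $\theta\ge1$ be the expression in parentheses in the corollary. If $\sigma_k(\alpha;\mu)<1$, every cell of $\mathcal P_k$ has $\mu(Q)>1$. Then $4^{km}\le n$, so $k\le\log n$, and the default allocation has $p_k\ge\alpha^\theta$. Since $\sum z_Q^\theta\le(\sum z_Q)^\theta$ for nonnegative $z_Q$, we get $\sigma_k(p_k;\mu)\le\sqrt\theta\,\sigma_k(\alpha;\mu)$. Hence $\rho_p\le\sqrt\theta\,\rho^*$, and Theorem 2.1 gives the corollary.

In Theorem 2.2, (c) clearly implies (a). Suppose that (a) holds. A nonempty open set $U$ contains some cell $Q$. The event $\mathcal E_{0,Q}$ has probability tending to one under $P_{0,Q}$ and to zero under $P_0$. By (17), $\mu_n(Q)\to\infty$, which proves (b).

Suppose that (b) holds, and fix $\lambda$. By concavity of $1-e^{-z}$, we have $\nu\ge\min(1,\inf\lambda/a)\mu_n$. Every cell contains an open ball, so $\sigma_k\to0$ for each fixed $k$. As $k\to\infty$, uniform continuity gives $b_k\to0$, while $\sum_{l\ge k}p_l=\alpha/(k+1)\to0$. Now (c) follows from (14), by letting first $n$ and then $k$ tend to infinity.

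For a fixed distribution, $\nu(Q)$ is a positive multiple of $n$. With $\alpha=n^{-2}$ we then have $\sigma_k^2=O(\log n/n)$ for each $k$, and the last claim follows from (14) and the Borel-Cantelli lemma. ∎

### 4.6 Proof of Proposition 2.1

Describe the position of $Q\in\mathcal P_k$ in the directions normal to $F$ by $z\in\{0,\dots,4^k-1\}^{m-m_0}$, with $z=0$ next to $F$. There are $4^{km_0}$ cells for each $z$, and $\mu(Q)\asymp n4^{-kd}(1+|z|)^\gamma$.

Put $u=\varepsilon^2n4^{-kd}$. The sum in (3) is at least $4^{km_0}e^{-c_1u}$, and for $u\ge1$ it is at most $c_24^{km_0}e^{-c_3u}$, with positive constants $c_i$. Thus, uniformly in $k$ and $0<q\le1/4$,
$$\sigma_k(q;\mu)^2\asymp\{km_0+\log(1/q)\}\,4^{kd}/n.\tag{19}$$
Balancing (19) against $4^{-2k\beta}$, with $q=\alpha$ or with the default $p_k$, gives all the claims except the last.

For the last claim, Theorem 2.1(ii) shows that it is enough to treat $\rho_p$, uniformly over allocations. Put $w=\log\log n$, and suppose that $\rho_p(h^\beta)<c\psi_n(\beta)$, where $c\le1$. Then for some $k$ we have
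$$y:=4^k(n/w)^{-1/(2\beta+d)}>1\qquad\text{and}\qquad\sigma_k(p_k;\mu)<c\psi_n(\beta).$$
If $c$ is small enough, (19) gives $y^d\log(1/p_k)<w/2$. Hence $p_k>(\log n)^{-1/2}$ and $1<y<w^{1/d}$.

The first inequality leaves at most $(\log n)^{1/2}$ values of $k$. For each of them, the second confines $1/(2\beta+d)$ to an interval of length $\log w/\{d\log(n/w)\}$. The set of such $\beta\le r+1$ therefore has measure $O(\log w/\sqrt{\log n})$, which tends to zero. ∎

### 4.7 Proof of Theorem 3.1

The transformation $t\mapsto A_0(t)$ turns the model into that of Section 2. Almost surely it preserves the censoring indicators and the risk sets at the failure times, and so it leaves $\hat\lambda_p^\circ$ unchanged. The likelihood ratios are those of Section 4.4, evaluated at the transformed times. The lower bound was proved there for $R^\circ$, and so it holds here, even when $A_0$ is known.

For the upper bound we may take $A_0(t)=t$ and, after rescaling, $a=1$. We show that Lemma 4.2 holds for (8) and $L^\circ$, with $J=320G/\zeta^2$. When $b_l\le1$, the restriction on $\mathcal F_l$ does not exclude the best approximation to $g$.

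*Parts (a) and (b).* Fix $Q\in\mathcal P_l$, and let $D_t$ count its failures up to time $t$. Put
$$w(t)=\frac{\sum_{X_i\in Q,\,T_i\ge t}\lambda(X_i)}{\sum_{T_i\ge t}\lambda(X_i)},\qquad\Lambda_t=\sum_{t_j\le t}w(t_j),$$
so that $\Lambda(Q)=W_g(Q)$. Given the pairs $(X_i,C_i)$, consider
$$\prod_{t_j\le t}\frac{\exp\{\theta I(\text{the failure at }t_j\text{ is in }Q)\}}{1+(e^\theta-1)w(t_j)}.$$
This process is bounded and changes only at failures. At any time, the average of the possible factors, weighted by the failure intensities $\lambda(X_i)I(T_i\ge t)$, is one. The process is therefore a martingale, and it dominates (10) because $1+z\le e^z$. Lemma 4.1 now gives (a) and (b), with $\Delta_l(g)\le28\sigma_l$.

*An early period shared by all cells.* For (c) we may assume $\sigma_l\le1/J$, so that $\sigma_l\le\zeta/280$. Put $t_*=4\zeta=\eta/(2M)$ and $\mathcal R=\{i:T_i>t_*\}$.

Since $1-e^{-C_i}\le t_*+I(C_i>t_*)$, condition (7) gives $\sum_iP(C_i>t_*)\ge\eta n/2$. As $e^{-Mt_*}\ge1/2$, it follows that $E|\mathcal R|\ge2M\zeta n$. Furthermore, for $z\ge1$,
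$$1-e^{-z\min(C_i,t_*)}\ge(1-e^{-t_*})(1-e^{-zC_i})\ge2\zeta(1-e^{-zC_i}),$$
so that $ED_{t_*}\ge2\zeta\nu(Q)$ in every cell.

By Chernoff's bound, each of the events $\{|\mathcal R|<M\zeta n\}$ and $\{D_{t_*}<\zeta\nu(Q)\}$ has probability at most $e^{-\zeta\nu(Q)/4}\le e^{-3y_Q}$. By (12), we can discard all of them at a further cost of $p_l/8$. Two facts then hold.

First, at each time $t\le t_*$ the units in $\mathcal R$ carry at least a fraction $\zeta$ of the total failure intensity. Second, (11) gives $5\nu(Q)\ge D(Q)\ge\Lambda(Q)/2$, and hence in every cell
$$\Lambda_{t_*}\ge\zeta\nu(Q)-14\sigma_l\Lambda(Q)\ge\zeta\Lambda(Q)/20.\tag{20}$$

*Part (c).* Let $f\in\mathcal F_l$, $v=f-g$, $\chi=\operatorname{osc}v$ and $\chi'=1-e^{-\chi}$. Adding a constant to $f$ changes neither (8) nor the loss, so assume $\inf v=0$.

Let $u_j$ and $u_{\mathcal R}$ be the averages of $e^{v(X_i)}$, with weights $\lambda(X_i)$, over the risk set at $t_j$ and over $\mathcal R$ respectively. All of them lie in $[1,e^\chi]$. From the definition of $W_f$,
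$$e^{\inf_Qv}\,U_Q\le\frac{W_f(Q)}{W_g(Q)}\le e^{\sup_Qv}\,U_Q,\qquad U_Q=\sum_j\frac{w(t_j)}{\Lambda(Q)}\,\frac1{u_j}.$$
By (20), the times $t_j\le t_*$ have weight at least $\zeta/20$ in the average $U_Q$. There are two cases.

If $u_{\mathcal R}\ge(1+e^\chi)/2$, then for $t_j\le t_*$ we have $u_j\ge1+\zeta\chi'/2$, and hence $1/u_j\le1-\zeta\chi'/4$. Thus $U_Q\le1-\zeta^2\chi'/80$. In a cell with $\inf_Qv=0$,
$$\log\{W_f(Q)/W_g(Q)\}\le\operatorname{osc}_Qv-\zeta^2\chi'/80.$$

If $u_{\mathcal R}<(1+e^\chi)/2$, then for $t_j\le t_*$ we have $u_j\le e^\chi(1-\zeta\chi'/2)$. Thus $e^\chi U_Q\ge1+\zeta^2\chi'/40$. In a cell with $\sup_Qv=\chi$,
$$\log\{W_f(Q)/W_g(Q)\}\ge-\operatorname{osc}_Qv+\zeta^2\chi'/80.$$

Since $\chi'\ge\min(1,\chi)/2$, both cases give
$$\frac{\zeta^2}{160}\min(1,\chi)\le\Delta_l(f)+\Delta_l(g)+\max_Q\operatorname{osc}_Qv.\tag{21}$$
Applying (13) to $f-f^*$ minus a constant yields $\operatorname{osc}_Qv\le\xi\chi+3b_l$. If $r=0$, then $\xi=0$. If $r\ge1$, then $\chi\le2+2\log M$, and (9) gives $\xi\chi\le\zeta^2\min(1,\chi)/320$. In either case (21) implies
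$$\min(1,\chi)\le320\zeta^{-2}\{\Delta_l(f)+G\sigma_l+3b_l\},$$
which proves (c).

*Completion.* The ratio $W_f(Q)/W_g(Q)$ always lies between $e^{-\operatorname{osc}(f-g)}$ and $e^{\operatorname{osc}(f-g)}$. Thus (15) holds with $\operatorname{osc}(f-g)$ in place of $\|f-g\|$. The best approximation in $\mathcal F_k$ has $\operatorname{osc}(f^*-g)\le2b_k$, as allowed for in Section 4.3. That section therefore proves (14) for $\hat\lambda_p^\circ$ and $L^\circ$, and with it part (i).

Under the condition in (ii), take $a=\inf\lambda$, $M=2\sup\lambda$ and $\eta=\mu(\mathcal X)/n$, which is positive and does not depend on $n$. For $r=0$ the estimator does not involve these numbers. Consistency follows from (14) as in Section 4.5. The proof of necessity given there uses only consistency in $L^\circ$, and so applies unchanged. ∎

## 5 Conclusions

On a compact covariate space, the uniform accuracy attainable in censored exponential regression is determined, up to constants, by the expected numbers of failures in small cells through (3). For the classes considered, the only remaining freedom is the division of the error probability among resolutions, and covariate order estimators realize every such division. The same holds in the Cox model with unknown baseline, for relative risks bounded above and below and under the pooled condition (7).

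The constants were chosen to keep the proofs short, and the threshold $G$ would need calibration for practical use. We have not treated Cox models in which the overall proportion of failures tends to zero. The overlap between the risk sets of different cells may then affect the rates.
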